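# Tight Iteration Complexity of Frank-Wolfe and Its Variants for the Proximal-Gradient Residual on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many iterations Frank-Wolfe (FW) methods need to bring the squared proximal-gradient residual of a nonconvex function with Lipschitz gradient below $\tau$. The results of Palmieri et al. (2026) give $\mathcal O(\tau^{-2})$, whereas projected gradient needs $\mathcal O(\tau^{-1})$. We show that this loss is real. Under their stepsize conditions, the worst-case complexity of vanilla FW is $\Theta(\tau^{-2})$ on every fixed polytope of dimension at least four, and $\Theta(\tau^{-3/2})$ on every polygon. In dimension three the exponent is $2$, but the complexity is $o(\tau^{-2})$. From dimension five on, the lower bound holds for all stepsize rules with sufficient decrease, including exact line search. Away-step FW and pairwise FW with a fixed swap limit need only $\mathcal O(\tau^{-1})$ iterations on a fixed polytope. We show that the dependence of this bound on the width of the polytope is sharp.

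## 1 Introduction

Projection-free methods are attractive for bilevel problems
$$
\min_{x\in C} f(x):=E(w(x),x)\qquad\text{s.t.}\qquad w(x)=\Phi(w(x),x) \tag{1}
$$
when linear minimization over $C$ is cheap. Palmieri, Rinaldi, Salzo and Venturini (2026) analyze vanilla, away-step and pairwise FW with inexact gradients. They obtain the same $\mathcal O(\tau^{-2})$ iteration bound for all three, measuring stationarity by the FW gap. Projection-based methods are assessed by the proximal-gradient residual instead. With $\pi$ the projection onto $C$, the two measures are
$$
g^{FW}(x)=\max_{z\in C}\nabla f(x)^\top(x-z),\qquad r(x)=\|x-\pi(x-\nabla f(x))\|.
$$

To compare the two families of methods, Remark 3.3 of Palmieri et al. invokes the inequality
$$
r(x)^2\le g^{FW}(x) \tag{2}
$$
from Bomze et al. (2021). It follows that FW reaches $r^2\le\tau$ in $\mathcal O(\tau^{-2})$ iterations, against $\mathcal O(\tau^{-1})$ for projected gradient.

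One may suspect that (2) alone causes the difference. Away from the boundary, $g^{FW}$ is at least of order $r$, and FW matches projected gradient. For convex objectives FW also needs only $\mathcal O(\tau^{-1})$ iterations. We determine what happens for nonconvex objectives on polytopes.

**Contributions.** The objective has a Lipschitz gradient, and the stepsizes satisfy the conditions of Palmieri et al. Our lower bounds use exact gradients, and the hard objective depends on $\tau$.

- **Vanilla FW on every polytope.** The worst-case complexity is $\Theta(\tau^{-3/2})$ in dimension two and $\Theta(\tau^{-2})$ in dimension at least four. In dimension three it is both $\tau^{-2+o(1)}$ and $o(\tau^{-2})$. In dimension at least five, no stepsize rule with sufficient decrease avoids the lower bound.

- **Separation from the variants.** On a polytope of width $W$, away-step FW and pairwise FW with a fixed swap limit need $\mathcal O(\min\{W^{-2}\tau^{-1},\tau^{-2}\})$ iterations. This follows quickly from a known geometric inequality. We prove a matching lower bound for short steps, on four-dimensional polytopes whose widths range from order $\sqrt\tau$ to order $1$.

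- **Bilevel optimization.** On a fixed polytope, under the usual contraction assumptions, the variants reach $r^2\le\tau$ in $\mathcal O(\tau^{-1}\log\tau^{-1})$ total iterations. The lower bounds for vanilla FW carry over to (1).

## 2 Related Work

**Upper bounds.** The $\mathcal O(\tau^{-2})$ bound for the nonconvex FW gap is due to Lacoste-Julien (2016). Inexact gradients are treated by Venturini et al. (2023), Hu (2026) and Palmieri et al. (2026). For the squared residual, the sliding method of Qu et al. (2018) uses $\mathcal O(\tau^{-1})$ gradients and $\mathcal O(\tau^{-2})$ linear minimizations. Our upper bound for the variants rests on the pyramidal width inequality of Lacoste-Julien and Jaggi (2015). Rinaldi and Zeffiro (2023) already used this inequality for nonconvex problems.

**Lower bounds.** Canon and Cullum (1968) proved that FW is slow when it zigzags toward a face. We borrow their idea of comparing the sum of the stepsizes with the sum of their squares. Later lower bounds for convex objectives include Jaggi (2013) and Halbey et al. (2026).

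For nonconvex objectives, see Cartis et al. (2010) for steepest descent, Carmon et al. (2020) and arXiv:2612.42959 for oracle bounds, and Buzaglo and Kornowski (2026) for the FW gap with stochastic gradients. Neither convex examples nor bounds on exact gradient queries can give more than order $\tau^{-1}$ for our question. We know of no earlier lower bound beyond that order.

**Critical values.** Our objectives adapt Whitney's (1935) function that is not constant on an arc of critical points. They use generalized Koch curves, as in Assouad (1983). The upper bounds in dimensions two and three count near-critical values in the manner of Yomdin (1983), and use the Sard theorem of Bates (1993).

## 3 Complexity of Frank-Wolfe algorithms for the residual

We state the results here and prove them in Appendix A. The constants are normalized as follows.

**Assumption 3.1.** The set $C\subset\mathbb R^d$ is a $d$-dimensional polytope with vertex set $A$ and diameter at most $1$. The function $f:\mathbb R^d\to\mathbb R$ has a $1$-Lipschitz gradient, and $x_0\in C$ satisfies $f(x_0)-\min_C f\le1$.

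**Assumption 3.2.** The gradient estimate satisfies $|(\nabla f(x)-\widetilde\nabla f(x))^\top(z-x)|\le\delta$ for all $x,z\in C$.

Throughout, $0<\tau\le1$. The error condition of Palmieri et al. amounts to $\delta<\tau/4$.

All methods set $x_{n+1}=x_n+\eta_nd_n$ with $0\le\eta_n\le\eta_n^{\max}$. Let $v_n$ minimize $\widetilde\nabla f(x_n)^\top v$ over $A$. The variants maintain $x_n$ as a convex combination, with positive weights, of an active set $S_n\subset A$. Let $\hat v_n$ maximize the same linear function over $S_n$, and let $\hat w_n$ be its weight.

| Step | $d_n$ | $\eta_n^{\max}$ |
|---|---|---|
| FW | $v_n-x_n$ | $1$ |
| away | $x_n-\hat v_n$ | $\hat w_n/(1-\hat w_n)$ |
| pairwise | $v_n-\hat v_n$ | $\hat w_n$ |

Put $\tilde g_n=-\widetilde\nabla f(x_n)^\top d_n$.

- Vanilla FW takes only FW steps.
- Away-step FW takes whichever of the first two steps has the larger $\tilde g_n$.
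- Pairwise FW takes pairwise steps. Such a step is a *swap* if $\eta_n=\eta_n^{\max}$ and $v_n\notin S_n$. As in Palmieri et al., every $(R+1)$-th attempted swap is replaced by an iteration of away-step FW.

Fix $\rho\in(0,1/2]$. We call a run *admissible* if it satisfies the conditions of Palmieri et al.:
$$
\eta_n\ge\bar\eta_n:=\min\{\eta_n^{\max},\ \tilde g_n/\|d_n\|^2\}, \tag{3}
$$
$$
f(x_n)-f(x_{n+1})\ge\rho\,\bar\eta_n\tilde g_n. \tag{4}
$$
With exact gradients, the *short step* $\eta_n=\bar\eta_n$ and exact line search are both admissible.

### 3.1 Vanilla Frank-Wolfe

Let $N_C(\tau)$ be the largest $N$ for which some admissible run of vanilla FW on $C$ has $r(x_n)^2>\tau$ for all $n<N$. The maximum is over all objectives, initial points and estimates satisfying Assumptions 3.1 and 3.2 with $\delta\le\tau/4$.

**Theorem 3.3.** *Fix a polytope $C$ as in Assumption 3.1. As $\tau\to0$, with constants depending on $C$ and $\rho$:*

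1. *if $d=2$, then $N_C(\tau)=\Theta(\tau^{-3/2})$;*
2. *if $d=3$, then $N_C(\tau)=\tau^{-2+o(1)}$ and $N_C(\tau)=o(\tau^{-2})$;*
3. *if $d\ge4$, then $N_C(\tau)=\Theta(\tau^{-2})$.*

*The lower bounds hold with exact gradients and short steps, however ties are broken.*

Thus the order $\tau^{-2}$ is attained on $C$ exactly when $d\ge4$. In that case the best residual after $N$ iterations has worst-case order $N^{-1/4}$, while projected gradient guarantees $\mathcal O(N^{-1/2})$.

With one more dimension, a better line search cannot help.

**Theorem 3.4.** *Let $d\ge5$, and fix $C$ and $\rho$. There is $c>0$ such that, for every sufficiently small $\tau$, some $f$ and $x_0$ satisfying Assumption 3.1 have the following property. Every run of vanilla FW with exact gradients that satisfies (4) has*
$$
r(x_n)^2>\tau\qquad\text{for all }n\le c\,\tau^{-2}.
$$

**Remark 3.5.** Theorem 3.4 does not require (3). It covers exact line search and Armijo backtracking. It also covers stepsizes that satisfy (4) and are chosen with full knowledge of $f$.

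### 3.2 Away-step and pairwise Frank-Wolfe

Define the *width* $W=W(C)$ as the largest number such that
$$
\max_{v\in S}p^\top v-\min_{v\in A}p^\top v\ \ge\ W\,\frac{p^\top(x-z)}{\|x-z\|} \tag{5}
$$
for all $p\in\mathbb R^d$, $S\subset A$, $x\in\operatorname{conv}S$ and $z\in C\setminus\{x\}$. Inequality (5) holds with the pyramidal width of $C$, which is positive (Lacoste-Julien and Jaggi, 2015, Theorem 3; see Braun et al., 2025, for this form). Hence $0<W\le1$.

**Theorem 3.6.** *Put $\xi=\max\{W\sqrt\tau,\tau\}$, and let Assumptions 3.1 and 3.2 hold with $\delta\le\xi/4$. Stop an admissible run of away-step or pairwise FW at the first $N$ with*
$$
\widetilde\nabla f(x_N)^\top(\hat v_N-v_N)\le\xi/2.
$$
*Then $r(x_N)^2\le\tau$ and*
$$
N\le(R+1)\left(\frac{32}{\rho}\min\Big\{\frac1{W^2\tau},\frac1{\tau^2}\Big\}+|S_0|\right),
$$
*where $R=0$ for away-step FW.*

To show that this is sharp, consider for $0<h\le1$ the polytopes
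$$
C_h=\operatorname{conv}\{\pm\tfrac12e_1,\ \pm\tfrac12e_2,\ \pm\tfrac12e_3,\ \pm\tfrac14(e_2+he_4)\}\subset\mathbb R^4.
$$

**Theorem 3.7.** *We have $W(C_h)=\Theta(h)$. There are absolute constants $c,c'>0$ with the following property. For all sufficiently small $\tau$ and all $h\in[c'\sqrt\tau,1]$, there is an objective satisfying Assumption 3.1 on $C_h$, with the vertex $x_0=-e_1/2$, on which each of the three algorithms, run with exact gradients and short steps, has*
$$
r(x_n)^2>\tau\qquad\text{for all }n\le \frac{c}{h^2\tau}.
$$
*For $h=1$, these iterates also satisfy $g^{FW}(x_n)\ge c\sqrt\tau$.*

**Remark 3.8.** The choice $h=c'\sqrt\tau$ shows that none of the three width-independent bounds of Palmieri et al. can be improved in $\tau$, even if one asks only for $r^2\le\tau$. The choice $h=1$, with $\tau$ renamed, shows that all three methods can need order $\tau^{-2}$ iterations to reach FW gap $\tau$ on $C_1$. On this polytope, the worst-case FW gap does not distinguish the methods, but the residual does.

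## 4 Consequences for the Bilevel Problem

Suppose that $\Phi(\cdot,x)$ is a uniform contraction, that the regularity assumptions of Grazzi et al. (2020) hold uniformly on $C$, and that Assumption 3.1 holds. The errors of iterative differentiation (ITD) and approximate implicit differentiation (AID) then decay geometrically in the number of inner iterations. Hence $\mathcal O(\log\tau^{-1})$ inner iterations give $\delta\le\xi/16$; see Section 4 of Palmieri et al.

Before the test of Theorem 3.6 is met, $\tilde g_n>\xi/4\ge4\delta$. The short step therefore decreases $f$ by at least
$$
\bar\eta_n(\tilde g_n/2-\delta)\ge\bar\eta_n\tilde g_n/4,
$$
so it is admissible with $\rho=1/4$. For fixed $C$ and $R$, both variants reach $r^2\le\tau$ in
$$
\mathcal O(\tau^{-1}\log\tau^{-1})
$$
upper- and lower-level iterations.

Conversely, take $\Phi(w,x)=x$ and $E(w,x)=f(w)$, where $f$ is one of our hard objectives. ITD and AID are exact after one iteration. All the lower bounds of Section 3 therefore apply to the upper-level iterations for (1).

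## 5 An Illustrative Example

We describe the mechanism informally in the plane. Let $C$ lie above an edge contained in $\{y=0\}$, and put $\varepsilon\approx\sqrt\tau$. Along the trajectory, the objective is a rescaling of
$$
H(u,y)=\tfrac12(y-\sin u)^2-\mu u,
$$
with lengths multiplied by $\varepsilon$ and values by $\varepsilon^2$. This is a winding valley, which we place between heights $2\varepsilon$ and $4\varepsilon$. The residual along it has order $\varepsilon$.

A FW step lowers the height by at most the fraction $\eta_n$. Each descent of the valley therefore requires $\sum\eta_n\gtrsim1$. The objective drops by only $\mathcal O(\varepsilon^2)$ per period, so $\sum\eta_n^2\lesssim\varepsilon^2$. A period thus costs order $\varepsilon^{-2}$ iterations.

An edge has room for order $\varepsilon^{-1}$ periods, which gives $\tau^{-3/2}$. Above a three-dimensional facet, the valley can follow a Koch-type curve with order $\varepsilon^{-2}$ periods, which gives $\tau^{-2}$.

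## 6 Conclusions and future directions

Under the stepsize conditions (3)–(4), vanilla FW is quadratically slower in the worst case than projected gradient on every polytope of dimension at least four. Away and pairwise steps remove this loss at a cost of $W^{-2}$, and that cost is attained.

Our lower bounds do not cover stepsizes without sufficient decrease, such as open-loop rules. We also leave open the exact order in dimension three, the dependence on $R$, and the corresponding classification for curved sets.

## Appendix A Proofs

Write points of $\mathbb R^d$ as $z=(u,y)\in\mathbb R^{d-1}\times\mathbb R$. We call $u$ the horizontal part and $y$ the height. Set $\alpha=1$ if $d=2$ and $\alpha=2$ if $d\ge4$. If $d=3$, fix any $\alpha\in(1,2)$.

### A.1 The hard function

**Lemma A.1.** *There are $M\ge1$ and a smooth curve $\gamma:\mathbb R\to\mathbb R^{d-1}$, whose coordinates beyond the third vanish, such that:*

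1. *$1/\sqrt2\le\|\gamma'\|\le1$, and $\gamma''$ and $\gamma'''$ are bounded;*
2. *$\gamma(t)=te_1$ for $t\le1$, and $\|\gamma(t)\|\le Mt^{1/\alpha}$ for $t\ge1$;*
3. *$\|\gamma(t)-\gamma(s)\|\ge M^{-1}\min\{|t-s|,|t-s|^{1/2}\}$ for all $s,t$.*

*Proof.* For $d=2$ take $\gamma(t)=t$. Otherwise work in $\mathbb Z^{d'}$, where $d'=\min\{d-1,3\}$. To a segment $[z,z']$ attach the double cone
$$
\Diamond[z,z']=\big\{z+\theta(z'-z)+v:\ 0\le\theta\le1,\ v\perp z'-z,\ \|v\|\le\tfrac12\min\{\theta,1-\theta\}\|z'-z\|\big\}.
$$
The cone of a unit lattice edge lies within $1/4$ of that edge. Hence cones of edges without a common endpoint are at distance at least $1/2$. Cones of distinct edges with a common endpoint meet only there, because their half-angle is less than $45^\circ$.

*The generator.* Let $\ell\ge32$ be an integer and $b=16\ell$. Choose a self-avoiding lattice path $Q$ with $p$ edges in $\{0,\dots,\ell\}^{d'-1}$, starting at $0$. Take $p=\ell$ if $d'=2$, and $p=32\ell-2$ if $d'=3$. Traversing the grid row by row gives such a path.

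Start with the straight path from $0$ to $be_1$. For each even $i\in[4\ell,12\ell)$, replace the edge $[ie_1,(i+1)e_1]$ by a detour. The detour follows $Q$ in the hyperplane $u_1=i$, moves by $e_1$, and follows $Q$ backwards in the hyperplane $u_1=i+1$.

The result $P_1$ is self-avoiding and has $m=b+8\ell p$ edges. The cones of its edges lie in $\Diamond[0,be_1]$. This is clear for edges on the axis, and for the others it follows from $\sqrt2\,\ell+\frac14\le\frac12(4\ell-\frac14)$. If $d'=3$ then $m=b^2$, and if $d'=2$ then $b^2/32\le m\le b^2$. For $\ell$ large we thus have
$$
b^\alpha\le m\le b^2.
$$

*Iteration.* Fix lattice isometries $I_1=\mathrm{id},I_2,\dots,I_m$ that map the oriented edge $[0,e_1]$ onto the successive edges of $P_1$. Let $P_{j+1}$ be the concatenation of the paths $b^jI_k(b^{-j}P_j)$ for $k=1,\dots,m$.

By induction, $P_j$ is a self-avoiding lattice path with $m^j$ edges from $0$ to $b^je_1$, contained in $\Diamond[0,b^je_1]$. Moreover, $P_{j+1}$ extends $P_j$. Parametrize their union by arclength as $P(t)$, $t\ge0$, and put $P(t)=te_1$ for $t<0$. This path is still self-avoiding.

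For integers $k,i\ge0$, the construction makes the part of $P$ over $[km^i,(k+1)m^i]$ a congruent copy of $P_i$ joining $b^iP(k)$ to $b^iP(k+1)$. Here $P_0=[0,e_1]$. Hence
$$
P([km^i,(k+1)m^i])\subset b^i\,\Diamond[P(k),P(k+1)],
$$
and this inclusion is trivial for $k<0$.

If $2m^i\le|t-s|<2m^{i+1}$, then $s$ and $t$ lie in nonconsecutive intervals of this form. Therefore
$$
\|P(t)-P(s)\|\ge b^i/2\ge\sqrt{|t-s|/(8m)}.
$$
If $|t-s|\le2$, self-avoidance gives $\|P(t)-P(s)\|\ge|t-s|/2$. Also, $\|P(t)\|\le b^j\le b\,t^{1/\alpha}$ for $m^{j-1}\le t\le m^j$.

*Smoothing.* Let $\gamma$ be the convolution of $P$ with an even smooth probability density supported in $[-1/16,1/16]$. On any interval of length $1/2$, $\gamma'$ is a convex combination of two fixed unit vectors that are equal or orthogonal. This gives the bounds on $\|\gamma'\|$, and item 3 for $|t-s|\le1/2$.

For $|t-s|\ge1/2$ we have $\|P(t)-P(s)\|\ge1/4$. Since $\|\gamma-P\|\le1/16$, smoothing loses at most half of this distance. The remaining claims follow directly from the properties of $P$ and of convolution. ∎

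For small $\varrho\in(0,1]$, every $u$ at distance less than $2\varrho$ from the curve has a unique nearest point $\gamma(t(u))$. Indeed, by item 3, two minimizing parameters differ by at most $4M\varrho$. By item 1, the function $t\mapsto\|u-\gamma(t)\|^2$ is strictly convex between them.

Put $\nu=u-\gamma(t(u))$. The implicit function theorem gives
$$
\nabla t=\frac{\gamma'}{\|\gamma'\|^2-\nu^\top\gamma''}.
$$
After decreasing $\varrho$, the function $t$ has a bounded Hessian, $\nabla t\perp\nu$, and $1/2\le\|\nabla t\|\le2$.

Fix a smooth $\psi:\mathbb R\to[-1,1]$ with $\psi(t)=0$ for $t\le0$ and $\psi(t)=\sin t$ for $t\ge1$. Put $\zeta=y-\psi(t(u))$. For $\mu\in(0,1]$ define
$$
\mathcal T=\{(u,y):\operatorname{dist}(u,\gamma)\le\varrho,\ |\zeta|\le1\},\qquad H_0=\tfrac12\|\nu\|^2+\tfrac12\zeta^2-\mu t.
$$

**Lemma A.2.** *The values and gradients of $H_0$ on $\mathcal T$ are those of a function on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient, where $\Lambda\ge1$ does not depend on $\mu$.*

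*Proof.* The extension theorem of Whitney (1934) and Glaeser (1958) gives such a function, with $\Lambda$ depending only on $d$ and $B$, provided that for all $z,z'\in\mathcal T$,
$$
\|\nabla H_0(z')-\nabla H_0(z)\|\le B\|z'-z\|,
$$
$$
|H_0(z')-H_0(z)-\nabla H_0(z)^\top(z'-z)|\le B\|z'-z\|^2.
$$

If $\|z'-z\|<\varrho$, the segment $[z,z']$ lies in $\{\operatorname{dist}(u,\gamma)<2\varrho,\ |y|\le2\}$. The formula for $H_0$ has a bounded Hessian there, so both inequalities hold.

If $\|z'-z\|\ge\varrho$, use that $\nabla H_0$ and $H_0+\mu t$ are bounded on $\mathcal T$. The remaining term is controlled by Lemma A.1(3), which gives
$$
|t(u')-t(u)|\le1+M^2(\|z'-z\|+2\varrho)^2.
$$
All these bounds are uniform in $\mu\le1$. ∎

Denote the extension again by $H_0$. For $K\ge0$ set
$$
H=H_0+\tfrac K2u_4^2,\qquad D^2=\|\nu\|^2+Ku_4^2+\zeta^2.
$$
For $d\le4$ we take $K=0$ and omit the terms containing $K$. On $\mathcal T$ we have $H=\frac12D^2-\mu t$ and
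$$
\nabla_uH=(\nu+Ku_4e_4)-(\mu+\zeta\psi')\nabla t,\qquad \partial_yH=\zeta.
$$

The two summands of $\nabla_uH$ are orthogonal, and the first has squared norm at least $\|\nu\|^2+Ku_4^2$. It follows that $\mu\le2\|\nabla_uH\|+\|\psi'\|_\infty|\partial_yH|$. It also follows that $\|\nabla_uH+\mu\nabla t\|\ge D/4$ when $|\psi'|\ge1/2$. Hence, on $\mathcal T$,
$$
\mu/M_1\le\|\nabla H\|\le M_1(D+\mu), \tag{6}
$$
$$
\|\nabla_uH\|\ge D/4-2\mu\qquad\text{if }|\psi'(t)|\ge1/2. \tag{7}
$$
The constant $M_1\ge1$ may depend on $K$, but not on $\mu$.

### A.2 Descent methods must follow the valley

Let $\mathcal T_T=\{z\in\mathcal T:-1\le t\le T\}$.

**Lemma A.3.** *Given $K$ and $\kappa\in(0,1]$, there is $\mu\in(0,1]$ such that the following holds for all $T\ge25$ and $\beta>0$. Let $z_n=(u_n,y_n)$ be a sequence with $z_0=(t_0e_1,0)$ and $t_0\in[-1,0]$. Put $s_n=\|z_{n+1}-z_n\|$. Suppose that, whenever $z_n\in\mathcal T_T$,*
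$$
\kappa s_n\le\|\nabla H(z_n)\|,\qquad H(z_n)-H(z_{n+1})\ge\kappa s_n\max\{s_n,\|\nabla_uH(z_n)\|\}, \tag{8}
$$
$$
y_n-y_{n+1}\le\beta s_n. \tag{9}
$$
*Then $z_n\in\mathcal T_T$ for all $n<T/(64\beta^2)$.*

*Proof.* Let $N$ be the first index with $z_N\notin\mathcal T_T$. We may assume that it is finite. Write $H_n,D_n,t_n$ for the values at $z_n$. By (8), $H_n$ is nonincreasing for $n\le N$.

Let $\theta\in(0,1/8]$ and $\mu=\kappa\theta^2/64$. If $n<N$ and $D_n\le2\theta$, then (6) and (8) give $s_n\le3M_1\theta/\kappa$. Fix $\theta$ so small that this implies $[z_n,z_{n+1}]\subset\mathcal T$ and $s_n\le1/4$. For such $n$,
$$
|t_{n+1}-t_n|\le2s_n\le\tfrac12,\qquad t_{n+1}\ge-H_{n+1}/\mu\ge -H(z_0)/\mu=t_0\ge-1. \tag{10}
$$

*Step 1: $z_n\in\mathcal T$ and $D_n\le2\theta$ for all $n\le N$.* Suppose that this first fails at $n_1\le N$. By the choice of $\theta$, we have $z_{n_1}\in\mathcal T$, so $D_{n_1}>2\theta$. Let $n_0<n_1$ be the last index with $D_{n_0}\le\theta$, and put $X=t_{n_1}-t_{n_0}$. Then
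$$
\mu X=\tfrac12(D_{n_1}^2-D_{n_0}^2)+H(z_{n_0})-H(z_{n_1})>\tfrac32\theta^2+H(z_{n_0})-H(z_{n_1}). \tag{11}
$$
In particular, $X\ge96$.

Consider the intervals $J_i=[i\pi-\frac12,i\pi+\frac12]$, $i\ge1$, that are contained in $[t_{n_0+1},t_{n_1}]$. By (10), their total length is at least $(X-\frac32)/\pi-2\ge X/4$. They are covered by the intervals with endpoints $t_n,t_{n+1}$, where $n_0<n<n_1$.

If such an interval meets $J_i$, then $|t_n-i\pi|\le1$, so $|\psi'(t_n)|\ge\cos1>1/2$. Since $D_n>\theta$, (7) gives $\|\nabla_uH(z_n)\|\ge\theta/8$. By (10), these steps have total length at least $X/8$. Now (8) yields
$$
H(z_{n_0})-H(z_{n_1})\ge\kappa\theta X/64\ge\mu X,
$$
which contradicts (11).

*Step 2: counting the steps.* Step 1 and (10) give $T<t_N\le T+\frac12$. There are at least $T/8$ integers $i\ge0$ with $2\pi i+3\pi/2\le T$. For each of them, let $n$ and $n'$ be the first indices with
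$$
t_n\ge2\pi i+\pi/2,\qquad t_{n'}\ge2\pi i+3\pi/2.
$$
Then $y_n\ge\cos\frac12-2\theta\ge\frac12$, and likewise $y_{n'}\le-\frac12$. The index ranges $[n,n')$ are disjoint, so (9) gives
$$
\beta\sum_{n<N}s_n\ge T/8.
$$
On the other hand, (8) gives
$$
\sum_{n<N}s_n^2\le\frac{H(z_0)-H(z_N)}{\kappa}\le\frac{\mu(T+2)}{\kappa}\le T.
$$
By the Cauchy–Schwarz inequality, $T/8\le\beta\sqrt{NT}$. ∎

**Rescaling.** We apply the lemma with a constant $a\in(0,1]$, a small $\varepsilon>0$, and $\bar x\in\{0,3\varepsilon e_d\}$. Set
$$
x=\bar x+\varepsilon z,\qquad f(x)=\frac{\varepsilon^2}{\Lambda+K}H(z),\qquad T=\Big(\frac{a}{2M\varepsilon}\Big)^{\alpha}. \tag{12}
$$
Then $\nabla f$ is $1$-Lipschitz. For small $\varepsilon$, Lemma A.1(2) shows that $\|x\|\le a$ whenever $z\in\mathcal T_T$. In each application we verify the following two properties.

**(G)** If $z\in\mathcal T_T$, then $C$ contains the ball of radius $\varepsilon$ and the horizontal disc of radius $a$, both centered at $x$.

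**(S)** There is $\lambda\in(0,1]$, independent of $\mu$ and $\varepsilon$, such that whenever $z_n\in\mathcal T_T$,
$$
\lambda l_n\le q_n,\qquad f(x_n)-f(x_{n+1})\ge\lambda l_nq_n.
$$
Here $l_n=\|x_{n+1}-x_n\|$ and $q_n=-\nabla f(x_n)^\top d_n/\|d_n\|$.

Short steps with exact gradients satisfy (S) with $\lambda=1/2$, by the descent lemma.

For all three algorithms with exact gradients, (G) and $\|d_n\|\le1$ give
$$
a\|\nabla_uf(x_n)\|\le g^{FW}(x_n)\le q_n\le\|\nabla f(x_n)\|.
$$
Put $Q_n=(\Lambda+K)q_n/\varepsilon$. Together with (S), we obtain
$$
\max\{\lambda s_n,\ a\|\nabla_uH(z_n)\|\}\le Q_n\le\|\nabla H(z_n)\|,\qquad H(z_n)-H(z_{n+1})\ge\lambda s_nQ_n.
$$
Thus (8) holds with $\kappa=\lambda^2a$, and we fix $\mu$ by Lemma A.3.

The projection of $x-\nabla f(x)$ is either that point itself or a boundary point of $C$. Therefore (G) and (6) imply, for $z\in\mathcal T_T$,
$$
r(x)\ge\min\{\varepsilon,\|\nabla f(x)\|\}\ge c_0\varepsilon,\qquad c_0=\frac{\mu}{M_1(\Lambda+K)}. \tag{13}
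$$
We take $\varepsilon=2\sqrt\tau/c_0$, so that $r(x)^2>\tau$ at these points.

Our initial points will have $\|\nabla f(x_0)\|\le\varepsilon$. Hence $f(x_0)-\min_Cf\le\varepsilon+\frac12\le1$, and Assumption 3.1 holds.

### A.3 Vanilla Frank-Wolfe

**Proof of Theorem 3.3, lower bounds.** Put the origin in the relative interior of a facet, and choose orthonormal coordinates with $C\subset\{y\ge0\}$. Choose $a$ so that $C$ contains $\{\|x\|\le2a,\ y\ge0\}$ and every vertex has norm at least $2a$. Use (12) with $K=0$ and $x_0=\bar x=3\varepsilon e_d$.

If $z\in\mathcal T_T$, then $x$ has height in $[\varepsilon,5\varepsilon]$, so (G) holds. Property (S) holds for short steps.

Every vertex has nonnegative height. A FW step from such a point therefore lowers the height by at most $5\varepsilon\eta_n$. Its length is $\eta_n\|d_n\|\ge a\eta_n$. Hence (9) holds with $\beta=5\varepsilon/a$.

Lemma A.3 and (13) now give $r(x_n)^2>\tau$ for all
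$$
n<\frac{T}{64\beta^2}=c\,\tau^{-1-\alpha/2},
$$
where $c>0$ does not depend on $\tau$. The choices of $\alpha$ give the three lower bounds. ∎

**Proof of Theorem 3.3, upper bounds.** Suppose that $r(x_n)^2>\tau$ for $n<N$, and write $g_n^{FW}=g^{FW}(x_n)$. By (2), $g_n^{FW}>\tau$. Hence $\tilde g_n\ge g_n^{FW}-\delta\ge\frac34g_n^{FW}$, and (4) gives
$$
f(x_n)-f(x_{n+1})\ge\tfrac\rho2\min\{1,g_n^{FW}\}^2. \tag{14}
$$
For $G\le1$, at most $2/(\rho G^2)$ indices thus have $g_n^{FW}>G$. Taking $G=\tau$ settles the case $d\ge4$.

*A dichotomy.* Let $\mathcal V$ be the finite family of proper affine subspaces spanned by vertices. We claim that there is $M_C$ such that every $x\in C$ with $r(x)^2>\tau$ and $g^{FW}(x)\le G$ satisfies one of the following.

- **A)** $\|\nabla f(x)\|\le M_C\sqrt G$ and $\operatorname{dist}(x,\partial C)\le G/\sqrt\tau$.
- **B)** There are $V\in\mathcal V$ and $x'\in V\cap C$ with $\|\nabla(f|_V)(x')\|\le M_C\sqrt G$ and $|f(x)-f(x')|\le2G$.

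Let $v^*$ minimize $\nabla f(x)^\top v$ over $A$, and put $c_v=\nabla f(x)^\top(v-v^*)\ge0$. Write $x=\sum_v w_vv$ as a convex combination. Then $\sum_v w_vc_v\le G$. The vertices outside $S=\{v:c_v\le\sqrt G\}$ therefore carry weight at most $\sqrt G$.

Moving that weight to $v^*$ gives a point $x'\in\operatorname{conv}S$ with
$$
\|x-x'\|\le\sqrt G,\qquad 0\le\nabla f(x)^\top(x-x')\le G.
$$
Hence $|f(x)-f(x')|\le2G$.

The vectors $v-v^*$, $v\in S$, span the directions of $V=\operatorname{aff}S$, and there are finitely many possible sets $S$. The component of $\nabla f(x)$ along $V$ is therefore $\mathcal O(\sqrt G)$. The same holds at $x'$. If $V$ is proper, B) follows. Otherwise A) follows, because
$$
g^{FW}(x)\ge\|\nabla f(x)\|\operatorname{dist}(x,\partial C),\qquad \|\nabla f(x)\|\ge r(x)>\sqrt\tau.
$$

*Dimension two.* Let $G=2^j\tau\le2$ with $j\ge1$, and consider the iterates with $G/2<g_n^{FW}\le G$.

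In case A), they lie in a boundary strip of width $G/\sqrt\tau$. This strip is covered by $\mathcal O(\tau^{-1/2})$ squares of side $\sqrt G$. On a square containing such an iterate, $f$ varies by $\mathcal O(G)$.

In case B), each set $V\cap C$ is a point or a segment. Cut it into $\mathcal O(G^{-1/2})$ pieces of length at most $\sqrt G$. On a piece containing a point $x'$ as in B), $f$ again varies by $\mathcal O(G)$.

The values $f(x_n)$ of these iterates thus lie in $\mathcal O(\tau^{-1/2})$ intervals of length $\mathcal O(G)$. By (14), they differ pairwise by at least $\rho G^2/8$. Their number is therefore $\mathcal O(\tau^{-1/2}G^{-1})$. Summing over $j$, and adding the at most $2/\rho$ iterates with gap above $1$, gives $N=\mathcal O(\tau^{-3/2})$.

*Dimension three.* For $V\in\mathcal V$ and $\varphi:V\to\mathbb R$ with $1$-Lipschitz gradient, put
$$
\Sigma_\theta(\varphi)=\{\varphi(x)+s:\ x\in V\cap C,\ \|\nabla\varphi(x)\|\le\theta,\ |s|\le\theta\}.
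$$
Let $\omega(\theta)$ be the supremum of the Lebesgue measure of this set over $V$ and $\varphi$. We claim that $\omega(\theta)\to0$ as $\theta\to0$.

Otherwise there are a fixed $V$, numbers $\theta_j\to0$ and functions $\varphi_j$ for which the measures stay bounded away from zero. These sets are nonempty, so the gradients $\nabla\varphi_j$ are locally uniformly bounded. After subtracting constants and passing to a subsequence, $\varphi_j$ converges locally in $C^1$ to a function $\varphi$ with Lipschitz gradient.

Bates (1993) proved that the critical values of a real function on $\mathbb R^2$ with Lipschitz gradient form a null set. Since $\dim V\le2$, the set $\Sigma_0(\varphi)$ is null. By compactness of $V\cap C$, every open set containing $\Sigma_0(\varphi)$ contains $\Sigma_{\theta_j}(\varphi_j)$ for large $j$. This is a contradiction, which proves the claim.

Now fix $B>1$ and let $G=B\tau\le1$. At most $2/(\rho B^2\tau^2)$ iterates have gap above $G$. Apply the dichotomy to any other iterate. In case A), let $x'$ be a nearest boundary point and $V$ the plane of a facet containing it, so that $\|x_n-x'\|\le B\sqrt\tau$. In both cases,
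$$
[f(x_n)-\rho\tau^2/2,\ f(x_n)]\subset\Sigma_\theta(f|_V),
$$
where $\theta=\mathcal O(\sqrt\tau)$ with a constant depending on $B$ and $C$.

By (14), these intervals have disjoint interiors. Hence
$$
\tau^2N_C(\tau)\le\frac{2}{\rho B^2}+\frac{2|\mathcal V|\,\omega(\theta)}{\rho}.
$$
Let $\tau\to0$ and then $B\to\infty$. ∎

**Proof of Theorem 3.4.** We modify the lower-bound proof of Theorem 3.3. Choose the origin in the relative interior of the facet so that it is not the orthogonal projection of any vertex. Since $d\ge5$, the axis $e_4$ is horizontal, and we can choose it not orthogonal to any vertex. Decrease $a$ so that $|e_4^\top v|\ge2a$ for all $v\in A$. Take $K=2\Lambda/a^2$.

Properties (G) and (9) hold as before, so it remains to prove (S). If $z_n\in\mathcal T_T$, then $|e_4^\top d_n|\ge a\ge a\|d_n\|$. Along the entire line through $x_n$ in direction $d_n$, the function $f$ is therefore strongly convex with modulus
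$$
\frac{Ka^2-\Lambda}{\Lambda+K}\ge\frac{a^2}{3}.
$$
By (4), $0\ge f(x_{n+1})-f(x_n)\ge-q_nl_n+a^2l_n^2/6$. Thus $a^2l_n/6\le q_n$. Using (4) again, with $l_n\le\|d_n\|$, we get
$$
f(x_n)-f(x_{n+1})\ge\rho\,q_n\min\{\|d_n\|,q_n\}\ge\frac{\rho a^2}{6}\,l_nq_n.
$$
So (S) holds with $\lambda=\rho a^2/6$ for every run satisfying (4). The objective does not depend on the run, and Lemma A.3 with $\alpha=2$ completes the proof. ∎

### A.4 The variants

**Proof of Theorem 3.6.** Let
$$
p_n=\max_{v\in S_n,\ v'\in A}\nabla f(x_n)^\top(v-v'),\qquad \tilde p_n=\widetilde\nabla f(x_n)^\top(\hat v_n-v_n).
$$
Assumption 3.2 gives $p_n\le\tilde p_n+2\delta$.

The point $z=\pi(x_n-\nabla f(x_n))$ satisfies $\nabla f(x_n)^\top(x_n-z)\ge r(x_n)^2$. By (5), and since $p_n\ge g^{FW}(x_n)$,
$$
p_n\ge\max\{Wr(x_n),\ r(x_n)^2\}.
$$
At termination $p_N\le\xi$, so $r(x_N)\le\sqrt\tau$.

For $n<N$ we have $\tilde g_n\ge\tilde p_n/2>\xi/4$, because the FW and away directions add up to the pairwise direction. Call a step *good* if it is a FW step or if $\bar\eta_n<\eta_n^{\max}$. By (4), no step increases $f$, and a good step decreases it by at least $\rho\xi^2/16$. The number $N_g$ of good steps is thus at most $16/(\rho\xi^2)$.

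By (3), every other step has $\eta_n=\eta_n^{\max}$. It is either a swap, which preserves the size of the active set, or a drop, which reduces that size by one. A good step adds at most one vertex. Hence at most $2N_g+|S_0|-1$ steps are not swaps. There are never more than $R$ consecutive swaps, so $N\le(R+1)(2N_g+|S_0|)$. ∎

**Proof of Theorem 3.7.** The polytope $C_h$ is the image of $C_1$ under $\operatorname{diag}(1,1,1,h)$. This map multiplies every distance by at least $h$, so (5) gives $W(C_h)\ge hW(C_1)$. Taking $p=e_4$, $S=A$, $x=0$ and $z$ a small negative multiple of $e_4$ gives $W(C_h)\le h/2$.

The set $C_1$ is defined by the inequality $4|y|+2\|u-ye_2\|_1\le1$. With $a=1/16$, it follows that
$$
C_h\supset\{\|u\|\le2a,\ |y|\le ah\}. \tag{15}
$$
Use (12) with $\alpha=2$, $K=0$ and $\bar x=0$. Property (S) holds for short steps. Property (G) holds when $3\varepsilon\le ah$, which is the condition $h\ge c'\sqrt\tau$.

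*Initial phase.* On the segment $[-e_1/2,0]$ we have $\nabla f=-(\varepsilon\mu/\Lambda)e_1$. Starting from $x_0=-e_1/2$, the FW vertex is $e_1/2$ and the away vertex is $-e_1/2$. Each algorithm therefore moves along this segment in steps of length $\varepsilon\mu/\Lambda\le\varepsilon$. During this phase $r(x_n)=\varepsilon\mu/\Lambda\ge c_0\varepsilon$. Some iterate equals $\varepsilon t_0e_1$ with $t_0\in[-1,0]$, and we apply Lemma A.3 from that iterate on.

*Main phase.* The horizontal parts of the eight vertices are at distance at least $1/4$ from each other and from $0$. If $z_n\in\mathcal T_T$, then $\|x_n\|\le1/16$. Every FW, away or pairwise direction thus has horizontal length at least $1/8$. Its vertical component has magnitude at most $h/2$. Hence (9) holds with $\beta=4h$.

Lemma A.3 and (13) give $r(x_n)^2>\tau$ for all $n<T/(1024h^2)$. This is the stated bound, since $T$ is a constant multiple of $\tau^{-1}$.

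Finally, let $h=1$. For small $\varepsilon$, (15) shows that $C_1$ contains a ball of radius $a/2$ around each of these iterates of the main phase. Therefore $g^{FW}(x_n)\ge\frac a2\|\nabla f(x_n)\|\ge\frac a2c_0\varepsilon$. In the initial phase, $g^{FW}(x_n)\ge\frac12c_0\varepsilon$. Both bounds are constant multiples of $\sqrt\tau$. ∎
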